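# Fractional Moments Determine How Strongly Sparse Graphs Oversquash Once Underreaching Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottlenecking in message passing neural networks (MPNNs) has been split into underreaching, where a node lies outside the receptive field, and oversquashing, where it lies inside but has little influence. On sparse random graphs these factors have been estimated at fixed depth, when almost no pair of nodes is within reach. We ask how much influence a typical node has at the depths where it is reached. For a sparse stochastic block model on $n$ nodes and depth $r\sim t\log n$, we prove that a typical entry of the $r$-th power of the normalised adjacency matrix is $n^{-\gamma(t)+o(1)}$, and we express $\gamma$ through fractional moments of the random walk on the limiting tree. The exponent starts at an explicit value above $1$ when the depth equals the typical distance, falls with a square-root singularity, and reaches $1$ exactly at the entropic time of the walk. Thus, for a number of layers proportional to $\log n$, almost every connected pair is within reach and yet receives polynomially less than the average influence. The same function gives the ranked influences on a node, which obey Zipf's law up to a rank set by the entropy.

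## 1 Introduction

**Sensitivity in message passing.** Let $G$ be a graph on $n$ nodes with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, and put $\hat{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Consider an $r$-layer MPNN that aggregates with $\hat{\mathbf A}$ and whose messages depend only on the sender. The chain rule bounds the dependence of its output at $i$ on its input at $j$ [1, 4]:

$$\left\|\partial\mathbf H_i^{(r)}/\partial\mathbf X_j\right\|\le\left[(\alpha\mathbf I+\beta\hat{\mathbf A})^r\right]_{ij}.\tag{1}$$

Here $\alpha$ and $\beta$ bound the operator norms of the derivatives through the self and neighbour channels. Scalar linear networks attain equality.

**Underreaching and oversquashing.** Rubin, Loomba and Jones [1] bound the sensitivity of an MPNN to class means using the $r$-order homophily $h^r=n^{-1}\sum_{i,j}[\hat{\mathbf A}^r]_{ij}\delta_{c_ic_j}$, where $c_i$ is the class of $i$. For a random graph with geodesic distances $\lambda_{ij}$, they write

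$$\mathbb E[\hat{\mathbf A}^r]_{ij}=\mathbb E\left[[\hat{\mathbf A}^r]_{ij}\,\middle|\,\lambda_{ij}\le r\right]\,\mathbb P(\lambda_{ij}\le r)\tag{2}$$

and identify the factors with oversquashing and underreaching. Their estimates hold for fixed $r$, where the second factor is $O(1/n)$. That factor becomes appreciable only at depths of order $\log n$. How oversquashed is a typical pair at those depths?

**Prior work.** The analysis in [1] uses the geodesic distributions of [3] and is developed further in [2], again in expectation. Deterministic bounds on oversquashing use curvature [4] or commute times [5]. Baranwal [6] studies the value of depth for classification on the local limit of the block model.

The closest probabilistic result is due to Berestycki, Lubetzky, Peres and Sly [7]. They locate the mixing time of the random walk from a typical node of the Erdős–Rényi giant component, building on Lyons, Pemantle and Peres [8]; see [9, 10] for other ensembles. Their theorem implies that a typical transition probability is $o(1/n)$ before mixing, but does not determine its size. Recent bounds on return probabilities [11] concern the diagonal. We know of no earlier determination of the off-diagonal exponent, even for Erdős–Rényi graphs.

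Several of our tools have well-known sources. The form of the variational formula is familiar from the random energy model [12] and branching random walks [13]. Fractional moments of Green functions on trees are central to [14]. Joining two explorations is standard in first passage percolation [15], and we use a finite-size criterion of the kind introduced by Simon [16]. The difficulty here is that walks backtrack, so the weight of a route depends on the graph around it and is not a product of independent factors.

**Our contributions.** We determine the exponent of a typical entry of $\hat{\mathbf A}^r$, and of the ranked entries in a typical row, at logarithmic depth (Sec. 2). We then find exactly where polynomial oversquashing ends, compute its strength at first contact, and draw consequences for self-dependent MPNNs and higher-order homophily (Sec. 3). Definitions are in Appendix A, formal statements in Appendix B and proofs in Appendix C.

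## 2 Fractional moments give the sensitivity of a typical pair

**The ensemble.** Classes are drawn independently from a distribution $\boldsymbol\pi$, and nodes $i,j$ are joined with probability $B_{c_ic_j}/n$. We assume that $\mathbf B$ has positive entries and that the Perron eigenvalue $\rho$ of $\mathbf B\operatorname{diag}(\boldsymbol\pi)$ exceeds $1$. Near a fixed node, the graph resembles a multitype Poisson branching tree with root $o$.

**Between reach and mass.** Let $P$ be the transition kernel of simple random walk on this tree. With $0^0=0$, define

$$\Phi(q)=\limsup_{m\to\infty}\frac1m\log\mathbb E\sum_xP^m(o,x)^q,\qquad 0\le q\le1.\tag{3}$$

At $q=0$ the sum counts the nodes reached, and $\Phi(0)=\log\rho$. At $q=1$ it is the total mass that those nodes must share, and $\Phi(1)=0$. Each intermediate $q$ gives a further limit on how many nodes can be influential.

Theorem 1 shows that the best of these limits is attained. Put $t_0=1/\log\rho$. If $r\sim t\log n$ with $t>t_0$, then two typical nodes of the giant component satisfy

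$$[\hat{\mathbf A}^r]_{ij}=n^{-\gamma(t)+o(1)},\qquad\gamma(t)=\sup_{0<q\le1}\frac{1-t\Phi(q)}q.\tag{4}$$

**Ranked influence.** The same function describes the rest of the row. For $m=n^b$ with $0<b<\min\{1,t/t_0\}$, the $m$-th largest entry of row $i$ is

$$m^{-\gamma(r/\log m)+o(1)}.\tag{5}$$

This also holds within each class separately (Theorem 2).

## 3 Oversquashing outlasts underreaching until the entropic time

**Three regimes.** Let $\mathcal H$ be the entropy rate of the walk on the tree (Definition 3), and put $t_1=1/\mathcal H$. Theorem 3 shows that $t_0<t_1<\infty$ and gives the following picture.

| Depth $r\sim t\log n$ | Typical entry $[\hat{\mathbf A}^r]_{ij}$ |
|---|---|
| $t<t_0$ | $0$ |
| $t_0<t<t_1$ | $n^{-\gamma(t)+o(1)}$, with $\gamma(t)>1$ strictly decreasing |
| $t\ge t_1$ | $n^{-1+o(1)}$ |

By Eq. (5), the $m$-th largest influence is $m^{-1+o(1)}$ for polynomial ranks $m$ up to $e^{\mathcal Hr}$, and is polynomially smaller at polynomially larger ranks.

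**First contact is explicit.** Suppose that all classes have mean degree $d$, and let $X\sim\operatorname{Poisson}(d)$. At the boundary of the receptive field,

$$[\hat{\mathbf A}^{\lambda_{ij}}]_{ij}=n^{-\gamma_0+o(1)},\qquad\gamma_0=\frac{\mathbb E\log(X+2)}{\log d}.\tag{6}$$

Just beyond it,

$$\gamma(t)=\gamma_0-\sqrt{2(t-t_0)\operatorname{Var}[\log(X+2)]}+O(t-t_0).\tag{7}$$

For $d=2$ and $d=5$, Eq. (6) gives $\gamma_0\approx1.91$ and $1.18$. Extrapolating the fixed-depth estimate of the mean in [1, Theorem 3] would give $1.82$ and $1.14$. The difference is the gap in Jensen's inequality between $\mathbb E\log(X+2)$ and $-\log\mathbb E(X+2)^{-1}$.

**Self-dependence and homophily.** With self-dependence in Eq. (1), the middle regime ends at $t_1(\alpha+\beta)/\beta$ instead of $t_1$ (Corollary 3.2). For even $r$ and $t_0<t<t_1$, the homophily $h^r$ stays bounded away from zero, but almost all of it comes from a polynomially small fraction of the pairs (Corollary 3.3). Substantial higher-order homophily is therefore compatible with a polynomial bottleneck between almost all nodes of the same class.

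## 4 Conclusion

On a sparse block model, reaching a node and giving it an average share of influence require depths that differ by a constant factor. Eq. (4) determines the loss in between. Our results concern exponents of sensitivities and do not by themselves determine classification accuracy. We have no closed form for $\Phi$, although Lemma 1 gives an explicit approximation whose error is exponentially small in $1/q$. The subpolynomial factors in Eq. (4) remain open.

## A Definitions

**Definition 1 (Ensemble and limit tree).** Fix a positive probability vector $\boldsymbol\pi$ on $k\ge1$ classes and a symmetric $k\times k$ matrix $\mathbf B$ with positive entries. Assume that $\mathbf M=\mathbf B\operatorname{diag}(\boldsymbol\pi)$ has Perron eigenvalue $\rho>1$.

The graph $G$ has i.i.d. classes of law $\boldsymbol\pi$ and, given these, independent edges of probability $B_{c_ic_j}/n$. The tree $T$ has a root $o$ with class of law $\boldsymbol\pi$. A vertex of class $c$ has independent $\operatorname{Poisson}(M_{cc'})$ numbers of children of each class $c'$. We write $|x|$ for the depth of $x$, $d_c=\sum_{c'}M_{cc'}$, and $X_c$ for a $\operatorname{Poisson}(d_c)$ variable.

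On any graph, $P$ is the simple random walk kernel and $R_z=\sum_{m\ge0}z^mP^m$ for $0<z<1$. The rows of $P$ and $\hat{\mathbf A}$ at isolated vertices are zero.

**Definition 2 (Moment exponents).** Put $Z_m(q)=\mathbb E\sum_{x\in T}P^m(o,x)^q$, and define $\Phi$ and $\gamma$ by Eqs. (3) and (4). For $t,a>0$, put

$$f_t(a)=\inf_{0\le q\le1}\{qa+t\Phi(q)\}.$$

For real $q$, let $\Phi_0(q)$ be the logarithm of the Perron eigenvalue of $\mathbf M\operatorname{diag}\big(\mathbb E(X_c+2)^{-q}\big)$. This function is analytic. Set

$$\mu=-\Phi_0'(0),\qquad\sigma^2=\Phi_0''(0),\qquad t_0=1/\log\rho,\qquad\gamma_0=\mu t_0.$$

If all $d_c=d$, then $\rho=d$, and $\mu,\sigma^2$ are the mean and variance of $\log(X_c+2)$.

**Definition 3 (Entropy rate).** Let $(W_m)$ be simple random walk on $T$ from $o$. Events involving $W$ are understood to include $\deg o>0$. Put

$$\mathcal H=\inf\left\{H>0:\ \mathbb P\big(P^m(o,W_m)<e^{-Hm}\big)\to0\right\},\qquad t_1=1/\mathcal H.$$

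**Definition 4 (Spine trees).** For a class sequence $\mathbf c=(c_0,\dots,c_s)$, write $|\mathbf c|=s$ and

$$p(\mathbf c)=\prod_{l=0}^s\pi_{c_l}\prod_{l=1}^sB_{c_{l-1}c_l}.$$

To form $T_{\mathbf c}$, take independent copies of $T$ with roots $x_0,\dots,x_s$ of classes $c_0,\dots,c_s$, and join consecutive roots.

**Definition 5 (Relays).** Fix a class $c$. To *open* a vertex is to reveal its children and their classes. A *relay* is a randomised procedure on $T$ with root class $c$. It opens the root, then almost surely finitely many other revealed vertices, and names some revealed but unopened vertices of class $c$ as its *exits*.

Give weight $1/(X+1)$ to a step out of any vertex with $X$ children, including the root. Weights multiply along walks. The relay has *parameters* $(m,U,Y)$, with $m\ge1$, if:

- its expected number of exits is at least $e^Y$;
- for each exit $x$, the $m$-step walks from the root to $x$ that step only out of opened vertices have total weight at least $e^{-U}$.

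The subtrees at the exits are independent and unexplored. Running a second relay from every exit therefore gives a relay whose parameters are the sums of the two sets of parameters.

**Remark on asymptotic notation.** Nodes $i\ne j$ are fixed, and $r=r(n)$ satisfies $r/\log n\to t\in(0,\infty)$. The event that $i$ and $j$ lie in the largest component is denoted by $\mathcal G$. Its probability is bounded away from zero. "With high probability" is abbreviated to whp, and $o_P(1)$ tends to zero in probability.

An event is *negligible* if its probability is $O(n^{-C})$ for every $C$. By Chernoff bounds, outside a negligible event all degrees are at most $\log n$ and all class sizes are within $n^{2/3}$ of their means. Since $[\hat{\mathbf A}^r]_{ij}=(\deg i/\deg j)^{1/2}P^r(i,j)$ for non-isolated nodes, we may compute exponents using $P$.

## B Theorems

The first four results supply the estimates needed for the main theorems.

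**Lemma 1 (Geodesics determine the low moments).** The function $\Phi$ is continuous, convex and nonincreasing on $[0,1]$, with $\Phi(0)=\log\rho$ and $\Phi(1)=0$. For $0<q\le1$,

$$\Phi_0(q)\le\Phi(q)\le\Phi_0(q)+qe^{-\Phi_0(q)/q}.$$

**Lemma 2 (Fractional moments in the graph).** For each $q\in[0,1]$,

$$\sum_{u\le r}\mathbb E\left[P^u(i,j)^q\right]\le n^{t\Phi(q)-1+o(1)}.$$

**Lemma 3 (Efficient relays exist).** If $0<b<f_t(a)$, then for every class there is a relay with $bm<tY$ and $bU<aY$.

**Lemma 4 (Relays can be iterated in the graph).** Fix a class $c$ and $0<b<\min\{1,f_t(a)\}$. There is $\eta>0$ for which the following holds whp given $\mathcal G$. There exist integers $u_i,u_j\le(t-\eta)\log n$, of any prescribed parities, and sets $V_i,V_j$, each containing at least $n^b$ nodes of class $c$, such that

$$P^{u_i}(i,x)\ge n^{-a}\quad(x\in V_i),\qquad P^{u_j}(j,x)\ge n^{-a}\quad(x\in V_j).$$

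If $b>1/2$, the sets can be chosen so that an edge joins them.

**Theorem 1 (Oversquashing exponent of a typical pair).** If $t<t_0$, then $\lambda_{ij}>r$ whp. If $t>t_0$, then, given $\mathcal G$,

$$[\hat{\mathbf A}^r]_{ij}=n^{-\gamma(t)+o_P(1)},\qquad\max_{u\le r}[\hat{\mathbf A}^u]_{ij}=n^{-\gamma(t)+o_P(1)}.$$

**Interpretation for Theorem 1.** The second formula shows that summing the outputs of all layers does not improve the exponent. Both formulas persist after conditioning on the classes of $i$ and $j$. In the planted partition model, the unlabelled tree depends only on the mean degree, so $\gamma$ is the same for every edge homophily in $(0,1)$.

**Theorem 2 (Ranked influence).** Fix a class $c$ and $0<b<\min\{1,t/t_0\}$. Given $\mathcal G$, the $\lceil n^b\rceil$-th largest of the entries $[\hat{\mathbf A}^r]_{ix}$ with $c_x=c$ is $n^{-b\gamma(t/b)+o_P(1)}$. The same holds without the restriction on the class.

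**Theorem 3 (Extent and onset of polynomial oversquashing).**

(a) We have $\mathcal H=-\Phi'(1^-)$ and $0<\mathcal H<\log\rho$.

(b) The function $\gamma$ is convex on $(t_0,\infty)$. It is strictly decreasing and greater than $1$ on $(t_0,t_1)$, and equals $1$ on $[t_1,\infty)$.

(c) We have $\sigma^2>0$ and, as $t\downarrow t_0$,

$$\gamma(t)=\gamma_0-\sigma\sqrt{2(t-t_0)}+O(t-t_0).$$

**Interpretation for Theorem 3.** For one class, the entropy rate is the product of the speed and the dimension of harmonic measure [8], so $t_1\log n$ is the mixing time of [7]. Our proofs do not use this identification. The square root in (c) reflects a choice of routes: a little extra depth admits many slightly longer paths, and some of them pass through nodes of unusually low degree.

**Corollary 3.1 (Boundary oversquashing at first contact).** Given $\mathcal G$, we have $[\hat{\mathbf A}^{\lambda_{ij}}]_{ij}=n^{-\gamma_0+o_P(1)}$.

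**Corollary 3.2 (Self-dependence prolongs oversquashing).** Let $\alpha,\beta>0$, $\theta=\beta/(\alpha+\beta)$ and $t>t_0$. Given $\mathcal G$,

$$\frac{[(\alpha\mathbf I+\beta\hat{\mathbf A})^r]_{ij}}{(\alpha+\beta)^r}=n^{-\gamma_\theta(t)+o_P(1)},\qquad\gamma_\theta(t)=\min_{t_0\le\tau\le t}\left\{\gamma(\tau)+t\operatorname{kl}(\tau/t,\theta)\right\}.$$

Here $\gamma(t_0)=\gamma_0$ and $\operatorname{kl}$ is the Bernoulli relative entropy. In particular, $\gamma_\theta(t)=1$ exactly when $t\ge t_1/\theta$.

**Corollary 3.3 (Few pairs carry the higher-order homophily).** If $r$ is even and $t_0<t<t_1$, there is $\delta>0$ such that whp $h^r\ge\delta$, while all but $n^{-\delta}$ of $h^r$ comes from at most $n^{2-\delta}$ pairs.

## C Proofs

### C.1 Main

The propositions used here appear in Appendix C.2 and do not depend on this section.

**Proof of Lemma 1.** Convexity follows from Hölder's inequality, and monotonicity from $P^m\le1$. Also $Z_m(1)=\mathbb P(\deg o>0)$ for $m\ge1$, so $\Phi(1)=0$.

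Keeping only the terms with $|x|=m$ in $Z_m$ and using Proposition 2(a,b) gives $\Phi\ge\Phi_0$. The same proposition gives $Z_m(0)=O(\rho^m)$, so $\Phi(0)=\log\rho$. Continuity at the endpoints follows from

$$\max\{0,\Phi_0(q)\}\le\Phi(q)\le(1-q)\log\rho.$$

By Proposition 2(c), on $T_{\mathbf c}$ we have

$$R_z(x_0,x_s)\le z^s(1-z)^{-s-1}\prod_{l<s}(\deg x_l)^{-1}.$$

Thus $\mathbb E\sum_xR_z(o,x)^q<\infty$ whenever $(z/(1-z))^qe^{\Phi_0(q)}<1$. Proposition 2(d) gives $\Phi(q)\le q\log(1+e^{\Phi_0(q)/q})$, which implies the stated upper bound. □

**Proof of Lemma 2.** There are at most $n^{s-1}$ possible paths of length $s$ from $i$ to $j$. Each is present with class sequence $\mathbf c$ with probability $n^{-s}p(\mathbf c)$. For $q=0$, the claim follows from Proposition 2(b).

Let $q>0$ and $\eta>0$, and choose $z$ with $z^{-q}=e^{\Phi(q)+\eta}$. Condition on a path $\omega$ of length $s\le r$ being present with classes $\mathbf c$. We compare its weight $w_z(\omega)$, defined in Proposition 2(c), with the weight of the spine in $T_{\mathbf c}$.

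Restricting a loop factor $g_l\ge1$ to loops of length at most $L$ changes it by a factor of at most $1+z^{L+1}/(1-z)$. For $L\ge2$, the restricted factor is determined by the radius-$L$ ball at the $l$-th path vertex, with the path marked. Apply the coupling of Proposition 3. Each exceptional index changes the weight by a factor of at most $(\log n)/(1-z)$. Outside a negligible event, therefore,

$$w_z(\omega)\le\left(1+\frac{z^{L+1}}{1-z}\right)^{s+1}\left(\frac{\log n}{1-z}\right)^{O(\sqrt{\log n})}R_z(x_0,x_s)\le n^\eta R_z(x_0,x_s),$$

provided $L$ is a large enough constant.

Both $w_z(\omega)$ and $\sum_{|\mathbf c|\le r}p(\mathbf c)$ are bounded by fixed powers of $n$, so the negligible event contributes $o(1/n)$ below. Subadditivity of $x\mapsto x^q$ and Proposition 2(a,c) give, uniformly in $u\le r$,

$$z^{qu}\,\mathbb E[P^u(i,j)^q]\le\frac1n\left(n^\eta\,\mathbb E\sum_{x\in T}R_z(o,x)^q+o(1)\right).$$

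The expectation on the right is finite by Proposition 2(d). Sum over $u$ and let $\eta\downarrow0$. □

**Proof of Lemma 3.** We first build relays that capture the fractional moments, and then apply convex separation.

*Step 1: removing visits to the endpoints.* For $x\ne o$, define

$$Q_u(x)=\sum\prod_{l=1}^{u-1}\frac1{\deg v_l},$$

where the sum is over walks $o=v_0,\dots,v_u=x$ whose interior vertices avoid $o$ and $x$. Split a walk at its first visit to $x$ and at its last earlier visit to $o$. This gives $P^m(o,x)\le m\sum_{u\le m}Q_u(x)$. Hence, for $0<q\le1$,

$$Z_m(q)\le1+m\sum_{u=1}^m\mathbb E\sum_{x\ne o}Q_u(x)^q.\tag{8}$$

*Step 2: leaving the exits unexplored.* Take the root to have class $c$. Mark every other vertex independently with probability $1/u$. Open the root and, successively, every revealed unmarked vertex of depth less than $u$.

For a marked vertex $x$ of class $c$, let $\kappa_u(x)$ be the total relay weight of those walks in $Q_u(x)$ whose interior vertices are unmarked. Set $\kappa_u(x)=0$ for other vertices. These walks step only out of opened vertices. Consequently, for every $U\ge0$, the vertices with $\kappa_u(x)\ge e^{-U}$ can serve as the exits of a relay whose first two parameters are $u$ and $U$.

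Put $\bar\kappa_u(x)=Q_u(x)/(\deg o+1)$. For $x$ of class $c$,

$$0\le\kappa_u(x)\le\bar\kappa_u(x)\le1,\qquad\mathbb E[\kappa_u(x)\mid T]\ge\frac{\bar\kappa_u(x)}{eu},$$

because $x$ is marked with probability $1/u$, and at most $u-1$ other vertices must be unmarked. Since $y^q\ge y$ on $[0,1]$, it follows that $\mathbb E[\kappa_u(x)^q\mid T]\ge\bar\kappa_u(x)^q/(eu)$.

On $T_{\mathbf c}$, the quantity $Q_u(x_s)$ depends only on the trees attached at the interior spine vertices. It is therefore independent of $\deg x_0$, and its law does not depend on $c_0$ or $c_s$. Replacing these two classes by $c$ changes $p(\mathbf c)$ by a bounded factor. Proposition 2(a) now gives

$$\mathbb E\sum_{x\ne o}Q_u(x)^q\le Cu\,\mathbb E_c\sum_x\kappa_u(x)^q,\tag{9}$$

where $\mathbb E_c$ indicates root class $c$ and $C$ does not depend on $u$.

*Step 3: separation.* Suppose the lemma is false. Then the set of points $(tY-bm,\ aY-bU)$, taken over all relay parameters, misses the open positive quadrant. It is nonempty and closed under addition. Its convex hull also misses the quadrant, since otherwise we could approximate a convex combination by a rational one and clear denominators.

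There are therefore $\xi,q\ge0$, not both zero, with $\xi(tY-bm)+q(aY-bU)\le0$ for every relay. Normalise them so that $\xi t+qa=b$. Then every relay satisfies

$$Y\le\xi m+qU.$$

Moreover $q<1$, because $b<f_t(a)\le a$.

Applying this inequality to the relays of Step 2 gives, for $q<q'\le1$,

$$\mathbb E_c\sum_x\kappa_u(x)^{q'}=\int_0^\infty q'e^{-q'U}\,\mathbb E_c\#\{x:\kappa_u(x)\ge e^{-U}\}\,dU\le\frac{q'e^{\xi u}}{q'-q}.$$

By Eqs. (8) and (9), $Z_m(q')=O(m^3e^{\xi m})$, so $\Phi(q')\le\xi$. Letting $q'\downarrow q$ yields $f_t(a)\le qa+t\xi=b$, a contradiction. □

**Proof of Lemma 4.** Take a relay from Lemma 3, and choose $0<y<Y$ with $bm<ty$ and $bU<ay$. Abort the relay, naming no exits, as soon as it reveals more than $K$ vertices. By monotone convergence, its expected number of exits still exceeds $e^y$ for a large constant $K$.

In $G$, condition on the classes. Open a node by testing its pairs with all nodes not yet revealed. As long as $O(n^b)$ nodes have been revealed, a run from an unopened node of class $c$ has conditional law within total variation $o(1)$ of a run on $T$. Indeed, it uses a bounded number of offspring vectors, whose binomial laws converge to the required Poisson laws. Its number of exits is thus at most $K$ and has conditional mean at least $e^y+\delta$, for some fixed $\delta>0$.

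*Starting.* Fix $\varepsilon>0$ and a large constant $N_0\ge2$, and put $J=\lceil b\log n/y\rceil$. Explore breadth first from $i$ and $j$ to depths $L_i,L_j\in\{L,L+1\}$. Choose these depths so that $u_i=L_i+Jm$ and $u_j=L_j+Jm$ have the prescribed parities.

By Proposition 1(a,b), we can fix $L$ so that the following holds on $\mathcal G$, except with probability $\varepsilon+o(1)$: the two balls are disjoint, and the last generation of each contains $N_0$ nodes of class $c$. Since $bm<ty$, we have $u_i,u_j\le(t-\eta)\log n$ for large $n$, with $\eta>0$ independent of $\varepsilon$.

*Growing.* Put $N_{g+1}=\lceil e^yN_g\rceil$. In round $g$, on each side, run the relay successively from the $N_g$ current nodes and retain $N_{g+1}$ exits. Chebyshev's inequality for bounded martingale differences shows that too few exits are produced with probability $O(1/N_g)$.

The total failure probability over $J$ rounds is $O(1/N_0)$, which is below $\varepsilon$ for large $N_0$. On success, each side has $N_J\ge2n^b$ final exits. Only $O(n^b)$ nodes have been revealed.

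*Accounting for extra edges.* The $J$ runs leading to a given final exit open $O(\log n)$ nodes. Call the exit *sound* if no untested pair between one of these nodes and another revealed node is an edge. An exit is unsound with conditional probability $O(n^{b-1}\log n)=o(1)$. By Markov's inequality, whp at least half the exits on each side are sound. Let $V_i,V_j$ be the sets of sound exits.

In the runs leading to a sound exit, each opened node has degree in $G$ equal to its number of children plus one. Relay weights are therefore true walk probabilities. For $x\in V_i$ and large $n$,

$$P^{u_i}(i,x)\ge(\log n)^{-L_i}e^{-JU}\ge n^{-a},$$

and likewise for $j$.

Finally, pairs between two final exits have not been tested and play no part in soundness. If $b>1/2$, one of the at least $n^{2b}$ pairs between $V_i$ and $V_j$ is an edge whp. Let $\varepsilon\downarrow0$. □

**Proof of Theorem 1.** Lemma 2 with $q=0$ proves the claim for $t<t_0$.

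Let $t>t_0$. Then $1\le\gamma(t)<\infty$, since $\Phi(1)=0$ and $1-t\Phi(q)<0$ near zero. If $a<\gamma(t)$, choose $q\in(0,1]$ with $qa+t\Phi(q)<1$. Lemma 2 and Markov's inequality give

$$\mathbb P\left(\max_{u\le r}P^u(i,j)\ge n^{-a}\right)\le n^{qa+t\Phi(q)-1+o(1)}.\tag{10}$$

This tends to zero and proves both upper bounds.

If $a>\gamma(t)$, then $qa+t\Phi(q)>1$ for every $q\in[0,1]$. By continuity, $f_{t/2}(a/2)=f_t(a)/2>1/2$. Apply Lemma 4 with $t/2$, $a/2$ and some $b>1/2$. Choose the parities so that $u=r-u_i-u_j-1$ is even; it is positive for large $n$. If $x\in V_i$ and $y\in V_j$ are adjacent, then

$$P^r(i,j)\ge P^u(i,i)\,P^{u_i}(i,x)\,P(x,y)\,\frac{\deg j}{\deg y}P^{u_j}(j,y)\ge n^{-a-o_P(1)}$$

by Proposition 4. Let $a\downarrow\gamma(t)$. □

**Proof of Theorem 2.** Put $a_*=b\gamma(t/b)=\sup_{0<q\le1}(b-t\Phi(q))/q$.

If $a<a_*$, some $q$ satisfies $qa+t\Phi(q)<b$. Lemma 2 then shows that the expected number of $x$ with $P^r(i,x)\ge n^{-a}$ is $o(n^b)$.

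If $a>a_*$, then $f_t(a)>b$, using $t\Phi(0)>b$ and continuity. Apply Lemma 4 with $u_i\equiv r\pmod2$. By Proposition 4, simultaneously for all $x\in V_i$,

$$P^r(i,x)\ge P^{r-u_i}(i,i)P^{u_i}(i,x)\ge n^{-a-o_P(1)}.$$

Since $|V_i|\ge n^b$, the two bounds prove the theorem. □

**Proof of Theorem 3.** *Part (c).* For $\mathbf y\in\mathbb R^k$, let $F(\mathbf y)$ be the logarithm of the Perron eigenvalue of $\mathbf M\operatorname{diag}(e^{y_c})$. It has positive partial derivatives. It is convex, being a limit of normalised logarithms of sums of exponentials of linear functions. With $\psi_c(q)=\log\mathbb E(X_c+2)^{-q}$, we have $\Phi_0=F(\psi_1,\dots,\psi_k)$. Hence

$$\sigma^2\ge\sum_c\partial_cF(0)\operatorname{Var}[\log(X_c+2)]>0.$$

Write $\Phi(q)=\log\rho-\mu q+q\chi(q)$. By Lemma 1, $\chi$ is nondecreasing and $\chi(q)=\sigma^2q/2+O(q^2)$. With $\varepsilon=(t-t_0)/t_0$,

$$\gamma(t)=t\mu-\inf_{0<q\le1}\{\varepsilon/q+t\chi(q)\}.$$

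The infimum is $O(\sqrt\varepsilon)$, so only $q=O(\sqrt\varepsilon)$ need be considered. It therefore equals $\sigma\sqrt{2t\varepsilon}+O(\varepsilon)$, which proves (c).

*Part (a).* By convexity,

$$H_*:=-\Phi'(1^-)=\inf_{0\le q<1}\frac{\Phi(q)}{1-q}.$$

Since $\sigma^2>0$, the function $\Phi$ is not affine, so $H_*<\log\rho$. Proposition 6 gives $\mathcal H>0$. It remains to show that $H_*=\mathcal H$.

For $0<H<\mathcal H$, the probability in

$$Z_m(q)\ge e^{(1-q)Hm}\,\mathbb P\big(P^m(o,W_m)<e^{-Hm}\big)$$

is bounded away from zero along a subsequence. Thus $H_*\ge\mathcal H$.

For the converse, put $\Gamma(x,y)=zR_z(x,y)/\deg y$ and $S_s=\mathbb E\sum_{|x|=s}\Gamma(o,x)^q$ for $s\ge1$. Cutting a spine edge leaves two independent spine trees. Propositions 2(a) and 5 give

$$S_{s+s'+1}\le B_{\max}S_sS_{s'},\qquad s,s'\ge1,$$

where $B_{\max}$ is the largest entry of $\mathbf B$. Hence $\sum_sS_s<\infty$ as soon as one $S_s$ is below $1/B_{\max}$.

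On $T_{\mathbf c}$, the value $R_z(x_0,x_s)$ is within a factor $1/(1-z)$ of the generating function of the hitting time of $x_s$. That generating function is independent of the tree attached at $x_s$. Therefore $\mathbb E R_z(x_0,x_s)^q\le C_{z,q}\,\mathbb E\Gamma(x_0,x_s)^q$, uniformly in $\mathbf c$. With Proposition 2(d), we obtain the criterion

$$S_s<1/B_{\max}\text{ for some }s\ge1\quad\Longrightarrow\quad\Phi(q)\le q\log(1/z).\tag{11}$$

Fix $H>H'>\mathcal H$ and $K>B_{\max}/(H-H')$. For small $\delta>0$, take $q=1-\delta$, $z=e^{-\delta H}$ and $L=\lfloor K/\delta\rfloor$. Since $\Gamma\le R_z$,

$$\sum_{s=1}^LS_s\le\sum_{m\ge0}z^m\,\mathbb E\left[R_z(o,W_m)^{-\delta};\ 1\le|W_m|\le L\right].\tag{12}$$

On the event $P^m(o,W_m)\ge e^{-H'm}$, we have $R_z(o,W_m)\ge z^me^{-H'm}$. The contribution of these events to Eq. (12) is at most

$$\sum_{m\ge0}e^{-\delta m((1-\delta)H-H')}=\frac{1+o(1)}{\delta(H-H')}\qquad(\delta\downarrow0).$$

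The complementary events have probabilities $\varepsilon_m\to0$ that do not depend on $\delta$. Put $\Xi=\sum_{1\le|x|\le L}P^{|x|}(o,x)^{-1}$. Proposition 2(b) with $q=-1$ gives $\mathbb E\Xi\le C^L$ for some $C\ge1$. By Jensen's inequality, $\mathbb E\Xi^{2\delta}\le C^{2K}$ for $\delta\le1/2$.

For $1\le|x|\le L$ we have $R_z(o,x)\ge z^L/\Xi$, and $z^{-\delta L}$ stays bounded. By Cauchy–Schwarz, the complementary events contribute $O\big(\sum_mz^m\sqrt{\varepsilon_m}\big)=o(1/\delta)$.

Dividing Eq. (12) by $L$ gives, for small $\delta$,

$$\min_{1\le s\le L}S_s\le\frac{1+o(1)}{K(H-H')}<\frac1{B_{\max}}.$$

By Eq. (11), $\Phi(1-\delta)\le\delta H$. Thus $H_*\le H$, and letting $H\downarrow\mathcal H$ proves (a).

*Part (b).* The function $\gamma$ is a supremum of nonincreasing affine functions, so it is convex and nonincreasing. It equals $1$ exactly when $t\Phi(q)\ge1-q$ for all $q$. By (a), this is equivalent to $t\mathcal H\ge1$. A convex nonincreasing function is strictly decreasing until it reaches its minimum. □

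**Proof of Corollary 3.1.** For each $t>t_0$, Theorem 1 gives $\lambda_{ij}\le t\log n$ whp given $\mathcal G$, and bounds the entry by $n^{-\gamma(t)+o_P(1)}$. Letting $t\downarrow t_0$ proves the upper bound.

Fix $a>\gamma_0$ and $\vartheta>0$. Count the paths $(v_0,\dots,v_s)$ from $i$ to $j$ with $s\le t\log n$ and $\prod_{l<s}\deg v_l\ge n^a$. Outside a negligible event, Proposition 3 matches this product with its counterpart on the spine up to a factor $n^{o(1)}$. By Markov's inequality and Proposition 2(b), the expected count is at most

$$n^{-1-\vartheta a+t\Phi_0(-\vartheta)+o(1)}+o(1).$$

At $t=t_0$, the exponent is $-\vartheta(a-\gamma_0)+O(\vartheta^2)$. It is therefore negative if we first take $\vartheta$ small and then take $t>t_0$ close to $t_0$. Whp no such path exists, so any geodesic from $i$ to $j$ contributes at least $n^{-a}$ to $P^{\lambda_{ij}}(i,j)$. □

**Proof of Corollary 3.2.** The normalised entry equals

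$$\sum_{u=0}^r\binom ru\theta^u(1-\theta)^{r-u}[\hat{\mathbf A}^u]_{ij}.$$

By Stirling's formula, the coefficient is $n^{-t\operatorname{kl}(u/r,\theta)+o(1)}$, uniformly in $u$. For the lower bound, keep one term with $u\sim\tau\log n$, where $t_0<\tau\le t$, and apply Theorem 1.

For the upper bound, the terms with $u\le(t_0-\varepsilon)\log n$ vanish whp. Divide the remaining values of $u/\log n$ into finitely many intervals of length at most $2\varepsilon$, with right endpoints above $t_0$. Apply the second formula of Theorem 1 at each right endpoint. Then let $\varepsilon\downarrow0$, using continuity of $\gamma$ and $\operatorname{kl}$.

The minimum equals $1$ exactly when $\tau=\theta t$ is at least $t_1$. □

**Proof of Corollary 3.3.** For even $r$, the matrix $\hat{\mathbf A}^r$ is positive semidefinite and fixes the vector $(\sqrt{\deg x})_x$. Cauchy–Schwarz over the class indicator vectors gives

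$$h^r\ge\frac{\mathbf 1^T\hat{\mathbf A}^r\mathbf 1}{kn}\ge\frac{(\sum_x\sqrt{\deg x})^2}{kn\sum_x\deg x}.$$

This is bounded away from zero whp, because $G$ has $O(n)$ edges and a component of linear size.

Choose $1<a<\gamma(t)$. Entries below $n^{-a}$ contribute at most $n^{1-a}$ to $h^r$. By Eq. (10) and Markov's inequality, whp at most $n^{2-\delta}$ entries remain, for some $\delta>0$. Decrease $\delta$ if necessary. □

### C.2 Supplementary

**Proposition 1 (Standard facts).**

(a) [17] The largest component of $G$ has $(\zeta+o_P(1))n$ nodes, where $\zeta=\mathbb P(|T|=\infty)>0$. The balls of any fixed radius at $i$ and $j$ are disjoint whp and converge in law to those in independent copies of $T$.

(b) [18] Almost surely on $\{|T|=\infty\}$, the number of vertices of each class in generation $L$ tends to infinity.

(c) [19] If the law of $T$ is biased by $\deg o$, the sequence of rooted trees $(T,W_m)$ is stationary.

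(d) [20] On any locally finite connected graph with an edge, the Varopoulos–Carne bound holds:

$$P^m(x,y)\le2\sqrt{\deg y/\deg x}\;e^{-\operatorname{dist}(x,y)^2/(2m)}.$$

Moreover, $P^{2m}(x,x)^{1/(2m)}$ converges to the norm of $P$ on $\ell^2(\deg)$.

**Proposition 2 (Path formulas).**

(a) For every nonnegative function $F$ of a rooted tree and a marked vertex,

$$\mathbb E\sum_{|x|=s}F(T,o,x)=\sum_{|\mathbf c|=s}p(\mathbf c)\,\mathbb EF(T_{\mathbf c},x_0,x_s).$$

(b) For each real $q$,

$$\sum_{|\mathbf c|=s}p(\mathbf c)\,\mathbb E\prod_{l<s}(\deg x_l)^{-q}=\Theta\big(e^{s\Phi_0(q)}\big).$$

(c) For a self-avoiding path $\omega=(v_0,\dots,v_s)$, let $g_l$ be the sum over $m\ge0$ of $z^m$ times the probability that the walk from $v_l$ is at $v_l$ at time $m$ without having visited $v_0,\dots,v_{l-1}$. Then $1\le g_l\le1/(1-z)$. Put

$$w_z(\omega)=\prod_{l<s}\frac z{\deg v_l}\prod_{l\le s}g_l.$$

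Then $z^uP^u(i,j)\le\sum_\omega w_z(\omega)$, where the sum is over paths from $i$ to $j$ of length at most $u$. On a tree, $w_z(\omega)=R_z(v_0,v_s)$.

(d) For $0<q\le1$, the quantity $\mathbb E\sum_xR_z(o,x)^q$ is finite if $\Phi(q)<q\log(1/z)$ and infinite if $\Phi(q)>q\log(1/z)$.

*Proof.* For (a), apply the Poisson identity $\mathbb E[Xg(X-1)]=\mathbb EX\,\mathbb Eg(X)$ at each generation. For (b), the degrees along the spine are independent, with law $X_{c_l}+2$ in the interior and $X_{c_0}+1$ at $x_0$. The Perron–Frobenius theorem gives the estimate.

Part (c) is the loop-erasure decomposition [21]. A walk with loop erasure $\omega$ splits uniquely into the steps of $\omega$ and, at each $v_l$, a loop avoiding $v_0,\dots,v_{l-1}$. Part (d) follows from

$$\sup_mz^{qm}Z_m(q)\le\mathbb E\sum_xR_z(o,x)^q\le\sum_mz^{qm}Z_m(q).\qquad\square$$

**Proposition 3 (Coupling along a path).** Fix $C$ and $L$. Condition $G$ on containing a given path $(v_0,\dots,v_s)$ with classes $\mathbf c$, where $1\le s\le C\log n$. There is a coupling with $T_{\mathbf c}$ for which the following hold outside a uniformly negligible event:

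- all $v_l$ and $x_l$ have degree at most $\log n$;
- for all but $O(\sqrt{\log n})$ indices $l$, the radius-$L$ balls at $v_l$ and $x_l$ are isomorphic, with path vertices corresponding.

*Proof.* The degree bound follows from Chernoff's inequality. Condition on classes of typical sizes, and regard the path as revealed. From each $v_l$ in turn, grow a breadth-first tree of depth $L$, testing only pairs with unrevealed nodes. Stop that tree if it reaches $n^{1/20}$ nodes.

Each offspring vector has conditional law within total variation $O(n^{-1/3})$ of its Poisson limit. The limiting depth-$L$ tree reaches $n^{1/20}$ vertices with probability $O(n^{-1/20})$, by Markov's inequality. We can therefore couple the explored trees successively to independent limiting trees, with conditional failure probability $O(n^{-1/20})$ each.

There are $O(n^{1/10}\log^2n)$ untested pairs of revealed nodes. Each is independently an edge with probability $O(1/n)$; call such edges *extra*. For large $n$, the probability of at least $N$ failed couplings, or of at least $N$ extra edges, is at most $2n^{-N/21}$. This is negligible for $N=\lceil\sqrt{\log n}\rceil$.

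Call an index *spoilt* if its coupling fails or its tree meets an extra edge. If no index within distance $L$ of $l$ is spoilt, the two balls at $l$ agree. □

**Proposition 4 (Waiting has subpolynomial cost).** For any $C,\varepsilon>0$, whp given $\mathcal G$, we have $P^u(i,i)\ge n^{-\varepsilon}$ for all even $u\le C\log n$.

*Proof.* The value $P^u(i,i)=[\hat{\mathbf A}^u]_{ii}$ is the $u$-th moment of a probability measure on $[-1,1]$. For even $u$, monotonicity and Jensen's inequality give

$$P^u(i,i)\ge P^{2l}(i,i)^{\lceil u/(2l)\rceil}.$$

By Proposition 1(a), it suffices to show that $P^{2l}(o,o)^{1/(2l)}\to1$ almost surely on $\{\deg o>0\}$, and then to fix a large $l$.

This limit holds on finite trees. An infinite $T$ almost surely contains pendant paths of every length. The indicator of a pendant path with $N$ vertices has Rayleigh quotient $(2N-2)/(2N-1)$. Hence $P$ has norm $1$, and Proposition 1(d) applies. □

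**Proposition 5 (Cutting an edge).** Suppose that deleting the edge $\{u,v\}$ splits a locally finite tree into $T_1\ni x,u$ and $T_2\ni v,y$, each containing an edge. Define $\Gamma(x,y)=zR_z(x,y)/\deg y$, and define $\Gamma_1,\Gamma_2$ in the same way on the two pieces. Then

$$\Gamma(x,y)\le\Gamma_1(x,u)\,\Gamma_2(v,y).$$

*Proof.* The positive function $\varphi=\Gamma(\cdot,y)$ solves $(\mathbf D/z-\mathbf A)\varphi=\mathbf 1_{\{y\}}$. Bounded solutions of such equations are unique, since $zP$ is a contraction in the supremum norm. Restricting the equation to the two pieces gives

$$\begin{aligned}
\varphi&=\big(\varphi(v)-\varphi(u)/z\big)\Gamma_1(\cdot,u)&&\text{on }T_1,\\
\varphi&=\Gamma_2(\cdot,y)+\big(\varphi(u)-\varphi(v)/z\big)\Gamma_2(\cdot,v)&&\text{on }T_2.
\end{aligned}$$

The first line implies $\varphi(u)<z\varphi(v)$ and $\varphi(x)\le\varphi(v)\Gamma_1(x,u)$. The second then gives $\varphi(v)\le\Gamma_2(v,y)$. □

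**Proposition 6 (Positive entropy).** We have $\mathcal H>0$.

*Proof.* Let $\zeta_c>0$ be the survival probability from class $c$, and put $y_c=\sum_{c'}M_{cc'}\zeta_{c'}$. The numbers of children with infinite and finite progeny are independent Poisson variables of means $y_c$ and $d_c-y_c$. In particular, $\zeta_c=1-e^{-y_c}$. Symmetry of $\mathbf B$ gives $\sum_c\pi_c\zeta_cd_c=\sum_c\pi_cy_c$. Therefore

$$\mathbb E[\deg o;\,|T|=\infty]=\sum_c\pi_c\big(y_c+\zeta_c(d_c-y_c)\big)=\sum_c\pi_cy_c(1+e^{-y_c})>2\sum_c\pi_c\zeta_c,$$

where the last step uses $y/2>\tanh(y/2)$. Thus $\bar d:=\mathbb E[\deg o\mid|T|=\infty]$ exceeds $2$.

Bias $T$ by $\deg o$ and condition it to be infinite. By Proposition 1(c), $\mathbb E[1/\deg W_m]=1/\bar d$ for every $m$ under this law. Each step increases $|W_m|$ in expectation by at least $\nu=1-2/\bar d>0$. Since $|W_m|\le m$, we have $|W_m|\ge\nu m/2$ with probability at least $\nu/2$.

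The variables $\deg W_m$ have a common law. Proposition 1(d) therefore shows that $P^m(o,W_m)<e^{-\nu^2m/9}$ with probability bounded away from zero for large $m$. The biased law is absolutely continuous with respect to the original law, so this probability cannot tend to zero under the original law either. Hence $\mathcal H\ge\nu^2/9$. □
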